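# Jarratt-Type Methods of Order 2n for Multiple Zeros of Systems with Independent Leading Forms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the optimal fourth-order methods for multiple zeros that use the step $2m/(m+2)$ remain valid for systems. We consider analytic systems whose equations vanish to known orders and whose leading forms have a Jacobian determinant that is not identically zero. When the orders are equal, the scalar formulas keep order four along every direction on which this determinant is nonzero. The reason is a Radau quadrature along a curve through the zero. For arbitrary known orders, the same idea gives order $2n$ along these directions from one value and $n$ gradients of each equation. A slightly damped iteration converges from a set of density one, with this order up to a logarithmic factor. Finally, consider real systems in at least two unknowns, and methods that use $F(x)$, $F'(x)$ and one more value or Jacobian. Their best worst-case order is four if the vanishing orders are equal and three otherwise. Any order above three forces the step $2m/(m+2)$ asymptotically.

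**Keywords:** multiple zeros; singular nonlinear systems; Jarratt-type methods; Radau quadrature; optimal order of convergence

## 1. Introduction

Degenerate minimization problems and intersections of singular curves or surfaces lead to systems

$$F(x)=0,\qquad F=(F_1,\dots,F_d),\tag{1}$$

in $d$ unknowns, whose Jacobian is singular at the required zero $x^*$. Throughout, $F$ is analytic and

$$F_j(x^*+e)=P_j(e)+O(|e|^{m_j+1}),$$

where the *leading form* $P_j\neq0$ is homogeneous of known degree $m_j\ge1$. Put $P=(P_1,\dots,P_d)$. We call a unit vector $v$ *regular* if $P'(v)$ is invertible. We call the leading forms *independent* if $\det P'\not\equiv0$, in which case almost every direction is regular.

For $d=1$ and multiplicity $m$, several fourth-order methods modelled on Jarratt's [1] are available [2–5]. Put $\tau=m/(m+2)$, $u=\tau^m$ and $s_m=\tau^{m-1}$. Zhou et al. [4] proved that

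$$y=x-\frac{2m}{m+2}F'(x)^{-1}F(x),\qquad x_+=x-Q\big(F'(x)^{-1}F'(y)\big)F'(x)^{-1}F(x)\tag{2}$$

has order four when

$$Q(s_m)=m,\qquad Q'(s_m)=-\frac{m^3}{4u},\qquad Q''(s_m)=\frac{m^4}{4u^2}.\tag{3}$$

Behl et al. [5] derived an explicit family of this form from Schröder's method. A second group of scalar methods, such as that of Liu and Zhou [6], takes $y$ to be the modified Newton point and extracts a root of a ratio.

For systems, Kravanja and Haegemans [7] studied the quadratic method

$$x_+=x-F'(x)^{-1}MF(x),\qquad M=\operatorname{diag}(m_1,\dots,m_d);\tag{4}$$

see also [8]. Other approaches apply to different or wider classes of singular zeros. They accelerate Newton's method [9,10], follow a homotopy [11], or enlarge the system by equations that contain derivatives [12,13]. Neta and Victory [12] reach order four by enlarging the system. We know of no earlier method for $d\ge2$ that exceeds order two at the multiple zeros above using one value of $F$ and values of $F'$ alone.

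Formula (2) makes sense for matrices, so it is natural to ask whether it still has order four. The scalar proof does not settle this. Let $P^+$ be the Taylor term of degree $m+1$, and put $a=P'(e)^{-1}P^+(e)$. The cubic part of the error contains both $P'(e)^{-1}(P^+)'(e)a$ and $P'(e)^{-1}P''(e)[a,a]$. These merge into one term when $d=1$, but not in general, and only $Q''(s_m)$ is left to remove them.

We show that the answer is nevertheless yes, because $\tau$ is the free node of the two-point Radau rule for the weight $t^{m-1}$. This leads to methods of every even order along regular directions, also for unequal $m_j$ (Theorems 1 and 2). We then show that, for real systems with $d\ge2$, the point $y$ in (2) is asymptotically the only third evaluation that permits a worst-case order above three (Theorem 3). In this sense, the second group of scalar methods has no fourth-order extension to systems.

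Several ingredients are borrowed. Brent [14] used zeros of Jacobi polynomials to obtain order $2n$ at simple scalar zeros. Quadrature along a segment is a standard source of methods for nonsingular systems [15]. Starlike domains of convergence are due to Griewank [16], and shortening a step in order to remain in such a domain appears in [10]. Our lower bounds use indistinguishable problems, as in [17]. The recent proofs of the Kung–Traub bound [18] and of its version for systems [19] use this principle too, but they concern simple zeros.

## 2. Development of the Methods

Fix $n\ge2$ and $m\ge1$. Let $\pi$ be the monic orthogonal polynomial of degree $n-1$ for the weight $t^{m-1}(1-t)$ on $[0,1]$. Put $t_0=1$, and list the zeros of $\pi$ in decreasing order:

$$1=t_0>t_1>\dots>t_{n-1}>0.$$

For $1\le k\le n$, interpolatory quadrature for the weight $t^{m-1}$ gives unique numbers $w_{k,i}$ such that

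$$\mathcal E_k(\varphi)=\varphi(1)-\sum_{i<k}w_{k,i}\,\varphi'(t_i)$$

vanishes on $t^m,\dots,t^{m+k-1}$. For $k=n$ this is the Radau rule. Hence

$$\mathcal E_k(t^l)=0\quad(m\le l<m+\nu_k),\qquad \nu_k=k\ \ (k<n),\qquad \nu_n=2n-1.\tag{5}$$

Define

$$\ell_k(t)=\prod_{i<k}\Big(1-\frac t{t_i}\Big),\qquad c_k=-\sum_{i<k}w_{k,i}\,t_i^{m-1}\ell_k'(t_i).$$

**Lemma 1.** *We have $c_k>0$ for $1\le k\le n$.*

**Proof.** Since $\ell_k'$ has degree $k-1$, (5) gives $c_k=-\int_0^1t^{m-1}\ell_k'(t)\,dt$. This equals $1$ if $m=1$. If $m\ge2$, integration by parts yields

$$c_k=(m-1)\int_0^1t^{m-2}(1-t)g(t)\,dt,\qquad g(t)=\prod_{1\le i<k}\Big(1-\frac t{t_i}\Big).$$

Consider the interpolatory rule for the weight $t^{m-2}(1-t)$ with nodes $0,t_1,\dots,t_{n-1}$. Its node polynomial $t\pi(t)$ is orthogonal to all polynomials of degree at most $n-2$, so the rule is exact up to degree $2n-2$. Applying it to the squares of the Lagrange polynomials shows that its weights are positive. Finally, $g(0)=1$, $g(t_i)=0$ for $1\le i<k$, and $g(t_i)>0$ for $i\ge k$. ∎

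If a curve $\gamma$ joins $\gamma(0)=x^*$ to $\gamma(1)=x$, then $F_j\circ\gamma$ vanishes to order at least $m_j$ at $t=0$, whatever the shape of the curve. We may therefore bend the curve through the points at which gradients have already been evaluated. The quadrature rule then becomes a linear equation for its unknown endpoint.

In equation $j$ below, $t_i$, $w_{k,i}$ and $\ell_k$ are those belonging to $m=m_j$. Start from $z_0=x$ and $\Gamma_{j,0}(t)\equiv x$. For $k=1,\dots,n$, compute

$$
\begin{aligned}
&y_{j,k-1}=\Gamma_{j,k-1}(t_{k-1}),\\
&\sum_{i<k}w_{k,i}\,F_j'(y_{j,i})\big[\Gamma_{j,k-1}'(t_i)+\ell_k'(t_i)\,p_k\big]=F_j(x)\qquad(j=1,\dots,d),\\
&z_k=z_{k-1}+p_k,\qquad \Gamma_{j,k}=\Gamma_{j,k-1}+\ell_k\,p_k .
\end{aligned}\tag{6}
$$

The middle line is a $d\times d$ linear system for the vector $p_k$, and the output is $z_n=z_n(x)$. Each $F_j$ is evaluated once and each gradient $F_j'$ is evaluated $n$ times. Equations of equal order share their evaluation points.

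**Theorem 1.** *Let $F$ be holomorphic with $|F|\le K$ on the complex ball of radius $R$ about $x^*$, with vanishing orders $m_1,\dots,m_d$. There are $C,\rho_0>0$, depending only on $d,n,R,K$ and the $m_j$, with the following property. If $x=x^*+\rho v$, where $|v|=1$, $\|P'(v)^{-1}\|\le K$ and $0<\rho<\rho_0$, then scheme (6) is well defined and*

$$|z_n-x^*|\le C\rho^{2n}.$$

**Proof.** Take $x^*=0$. We prove by induction on $k$ that $z_k$ is defined and $z_k=O(\rho^{\nu_k+1})$. Assume that $z_i=O(\rho^{i+1})$ for $1\le i<k$. Fix $j$, write $m=m_j$, and omit the index $j$ from points and curves. Put

$$\gamma_k=\Gamma_{k-1}-\ell_kz_{k-1}.$$

Since $\Gamma_{k-1}(0)=z_{k-1}$ and $\Gamma_{k-1}(t_i)=y_i$ for $i<k$, we have $\gamma_k(0)=0$ and $\gamma_k(t_i)=y_i$ for $i<k$. In particular, $\gamma_k(1)=x$. Moreover, $\gamma_1(t)=tx$ and $\gamma_{i+1}-\gamma_i=(\ell_i-\ell_{i+1})z_i$. Therefore

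$$\gamma_k(t)=tx+\sum_{i=1}^{k-1}\frac{t\,\ell_i(t)}{t_i}\,z_i.\tag{7}$$

The $i$th term of the sum has degree $i+1$ and coefficients $O(\rho^{i+1})$. Thus, for a small fixed $c>0$ and all small $\rho$, the curve $\gamma_k$ maps the complex disc $|t|\le c/\rho$ into the ball of radius $R$.

The function $\varphi=F_j\circ\gamma_k$ is bounded by $K$ on this disc and vanishes to order at least $m$ at $0$. By Cauchy's inequality, its $l$th Taylor coefficient is at most $K(\rho/c)^l$ in modulus. Now (5) gives

$$\mathcal E_k(\varphi)=O(\rho^{m+\nu_k}).\tag{8}$$

The bracket in (6) equals $\gamma_k'(t_i)+\ell_k'(t_i)z_k$. Hence equation $j$ of the linear system is exactly

$$\Big(\sum_{i<k}w_{k,i}\,\ell_k'(t_i)F_j'(y_i)\Big)z_k=\mathcal E_k(\varphi).\tag{9}$$

By (7), $y_i=t_i\rho v+O(\rho^2)$, and so

$$F_j'(y_i)=\rho^{m-1}\big(t_i^{m-1}P_j'(v)+O(\rho)\big).\tag{10}$$

The row vector in (9) is therefore $-c_k\rho^{m-1}(P_j'(v)+O(\rho))$. By Lemma 1, we may divide each equation by its own factor $-c_k\rho^{m-1}$. Using (8), we obtain

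$$\big(P'(v)+O(\rho)\big)z_k=O(\rho^{\nu_k+1}).$$

For small $\rho$, the matrix has an inverse of norm at most $2K$. This completes the induction, and $\nu_n+1=2n$. ∎

The new error need not point in a regular direction, as Example 2 will show. To allow for this, we shorten the step slightly:

$$x_+=z_n+\delta^{2n-1}\log(1/\delta)\,(x-z_n),\qquad \delta=|x-z_n|.\tag{11}$$

This requires no further evaluation.

**Theorem 2.** *Let $F$ be as in Theorem 1, and write $\rho_l=|x_l-x^*|$.*

*(a) Suppose that $F$ is real and that every real unit vector is regular. Then the iteration $x_{l+1}=z_n(x_l)$, stopped if it reaches $x^*$, converges from every real point near $x^*$, and $\rho_{l+1}\le C\rho_l^{2n}$.*

*(b) Let $V$ be a compact set of regular unit vectors. Iteration (11) is well defined and converges from every $x_0\neq x^*$ that is sufficiently close to $x^*$ and satisfies $(x_0-x^*)/|x_0-x^*|\in V$. Moreover,*

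$$\rho_{l+1}\sim\rho_l^{2n}\log(1/\rho_l).$$

*If the leading forms are independent, the starting points so obtained form a set of Lebesgue density one at $x^*$.*

**Proof.** Part (a) follows from Theorem 1 and the compactness of the sphere.

For (b), choose $\beta>0$ so that the compact set $V'$ of unit vectors within distance $\beta$ of $V$ consists of regular vectors. Let $x=x^*+\rho v$ with $v\in V'$. Theorem 1 gives $\delta=\rho(1+O(\rho))$ and

$$x_+-x^*=\rho^{2n}\log(1/\rho)\Big(v+O\big(1/\log(1/\rho)\big)\Big),$$

uniformly in $v$. For small $\rho$, the new error is thus nonzero and at most $\rho^2$, and its direction differs from $v$ by at most $C'/\log(1/\rho)$.

As long as the directions remain in $V'$, the quantity $\log(1/\rho_l)$ at least doubles at each step. The total change of direction is then at most $2C'/\log(1/|x_0-x^*|)$, which is less than $\beta$ when $x_0$ is close to $x^*$. By induction, the directions never leave $V'$. This proves convergence and the rate.

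If $\det P'\not\equiv0$, its zeros form a null set on the sphere. We can then choose $V$ with a complement of arbitrarily small measure. ∎

## 3. Particular Forms

**Case 1: $n=2$, arbitrary orders.** Here

$$t_1=\tau,\qquad w_{2,0}=\frac1{2(m+1)},\qquad w_{2,1}=\frac{\tau^{-m}}{2(m+1)},\qquad \ell_2'(1)=-\ell_2'(\tau)=\frac2m.$$

Put $\tau_j=m_j/(m_j+2)$ and

$$A=F'(x),\qquad h=A^{-1}MF(x),\qquad y_j=x-\frac{2}{m_j+2}\,h.$$

Let $B$ be the matrix whose $j$th row is $\tau_j^{-m_j}F_j'(y_j)$. Then $z_1=x-h$ is method (4), and (6) becomes the fourth-order scheme

$$x_+=x-h+\tfrac12(A-B)^{-1}M\big[(M+2I)F(x)-Bh\big].\tag{12}$$

Counting scalar evaluations, the efficiency index of this step is $4^{1/(d+2d^2)}$. For every $d$, this exceeds the index $2^{1/(d+d^2)}$ of (4).

**Case 2: $n=2$, equal orders.** If $M=mI$, the bracket in (12) equals $2F(x)+m(A-B)A^{-1}F(x)$. Thus (12) is (2) with the weight

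$$Q_0(s)=\frac{mu}{s-u}-\frac{m(m-2)}2.$$

For $d=1$, this is the method of Li et al. [2].

**Corollary 1.** *In Theorem 1, let $m_1=\dots=m_d=m$. Let $Q$ be holomorphic near $s_m$ and satisfy (3). Then (2), with $Q$ read as a matrix function, satisfies $x_+-x^*=O(\rho^4)$, uniformly on compact sets of regular directions.*

**Proof.** The weight $Q_0$ satisfies (3), so $Q-Q_0$ has a zero of order at least three at $s_m$. By (10), $S=F'(x)^{-1}F'(y)=s_mI+O(\rho)$, and hence $Q(S)-Q_0(S)=O(\rho^3)$. Since $F'(x)^{-1}F(x)=O(\rho)$, the two outputs differ by $O(\rho^4)$. ∎

In particular, the weight of the Schröder family in [5, Equations (18) and (22)], with parameters $\alpha_1,\alpha_2$, can be written as

$$Q(s)=Q_0(s)+\frac{\alpha_2m^4(m-2)(s-s_m)^3}{2(s-u)W(s)},$$

$$W(s)=\alpha_1m^3(u-s)+2\alpha_2u\big[u(m^3+3m^2+2m-4)-m^2(m+3)s\big].$$

Corollary 1 therefore covers every member with $W(s_m)\ne0$, that is, with $m^2\alpha_1+2u(m^2+2m+2)\alpha_2\ne0$. The scalar error formula in [5] requires the same condition.

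**Case 3: a common point for unequal orders.** Take $n=2$, but use the same $t_1\in(0,1)$ in every equation, with the corresponding interpolatory weights. All gradients are then evaluated at $x$ and at $x-(1-t_1)h$. We now have (5) with $\nu_2=2$, and

$$c_2=\frac{(m+1)t_1-(m-1)}{m(m+1)t_1}.$$

If $t_1\ne(m_j-1)/(m_j+1)$ for every $j$, the proof of Theorem 1 applies and gives order three.

**Case 4: $n=3$.** Scheme (6) has order six, with the nodes

$$t_{1,2}=\frac{m+1\pm\sqrt{3(m+1)/(m+3)}}{m+4}.$$

## 4. Optimality of the Fourth-Order Methods

A *three-evaluation method* first receives $x$, $F(x)$ and $F'(x)$. From these data it chooses a real point $y$ and decides whether to evaluate $F(y)$ or $F'(y)$. It then returns a point $z(F)$. Its rules are deterministic but otherwise arbitrary, and they may depend on the $m_j$.

Fix a real system $F$ as in Theorem 1, a real regular unit vector $v$, and $\varepsilon>0$. Put $x=x^*+\rho v$. Let $\mathcal G_\rho$ be the set of pairs $(G,x_G)$ such that:

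- $G$ is a real system, holomorphic on the ball of radius $R/2$ about $x^*$, with $|G-F|\le\varepsilon$ there;
- $x_G$ is real, $|x_G-x^*|\le\rho^2$, and each $G_j$ vanishes at $x_G$ to order at least $m_j$.

The point $y$ is required to lie in this ball. Define

$$E(\rho)=\sup_{\mathcal G_\rho}|z(G)-x_G|,$$

and say that the method has *worst-case order* $p$ if $E(\rho)=O(\rho^p)$.

For small $\varepsilon$ and $\rho$, Cauchy's inequalities show that the leading forms of $G$ are close to $P$. The direction of $x-x_G$ is also close to $v$, so Theorem 1 applies uniformly on $\mathcal G_\rho$. The methods of Cases 2 and 3 thus have worst-case orders four and three, respectively.

**Theorem 3.** *In this setting, let $d\ge2$ and $\theta>0$. There is $c>0$ such that, for all small $\rho$, every three-evaluation method satisfies:*

*(a) $E(\rho)\ge c\rho^4$;*

*(b) $E(\rho)\ge c\rho^3$, unless the method, applied to $F$ at $x$, evaluates the Jacobian at a point $y$ with*

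$$|y-x^*-\tau_j(x-x^*)|<\theta\rho\qquad\text{for every }j.\tag{13}$$

**Proof.** Every system constructed below has the same value and Jacobian at $x$ as $F$. The point $y$ and the type of the third evaluation are therefore the same for all of them. If two of these systems also agree in the third evaluation, then $E(\rho)$ is at least half the distance between their zeros. No constant below depends on $\rho$ or $y$.

*Step 0: the perturbations.* Given a pair $(G,x_G)$, consider

$$\widetilde G=(G+H)\circ\Psi,\qquad \Psi(\zeta)=\zeta-q(\zeta)\,b.\tag{14}$$

Here $b\in\mathbb R^d$, and $q$ is a product of two real affine functions that vanish at $x$ and have gradients of length at most $2$. The map $H$ is a real polynomial of bounded degree with $H(x)=0$ and $H'(x)=0$, and $H_j$ vanishes to order at least $m_j$ at $x_G$.

Then $\widetilde G$ and $G$ have the same value and Jacobian at $x$. For small $b$, the contraction $\zeta\mapsto x_G+q(\zeta)b$ has a fixed point $x_{\widetilde G}$. Each $\widetilde G_j$ vanishes there to order at least $m_j$, and

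$$\tfrac12|b|\,|q(x_G)|\le|x_{\widetilde G}-x_G|\le2|b|\,|q(x_G)|.\tag{15}$$

We apply (14) twice in succession, shrinking the radius of the ball from $R$ to $3R/4$ and then to $R/2$. There is a constant $c_0>0$ such that, if $|b|$ and the coefficients of $H$ are at most $c_0$, each application changes the system by at most $\varepsilon/2$ and the zero by at most $\rho^2/2$. The resulting pairs then belong to $\mathcal G_\rho$. Until Step 4 we take $H=0$.

*Step 1: moving the zero off the line.* Let $\Lambda$ be a line containing $x$ and $y$. Apply (14) to $F$, with $q(\zeta)=\langle x-\zeta,v\rangle^2$ and with $b$ of length $c_0$ and perpendicular to $\Lambda$. This is where $d\ge2$ is used. Choose the sign of $b$ so that $\langle x^*-x,b\rangle\ge0$.

The zero moves in the direction of $b$ by at least $c_0\rho^2/2$. We obtain a pair $(G,x_G)$, fixed from now on, with

$$D:=\operatorname{dist}(x_G,\Lambda)\ge c_0\rho^2/2,\qquad \sigma:=|x-x_G|\in[\rho/2,2\rho].$$

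In the plane containing $x_G$ and $\Lambda$, choose orthonormal coordinates $(X,T)$ with $x_G=(0,0)$ and $x=(\sigma,0)$. Extend them to $\mathbb R^d$ by orthogonal projection, and put $\lambda=\sigma-X$. Let $L_0$ be an affine function with unit gradient that vanishes on $\Lambda$ and satisfies $L_0(x_G)=D$.

*Step 2: proof of (a).* Apply (14) to $G$ with $q=L_0^2$ and $|b|=c_0$. The value and the Jacobian at $y$ are both unchanged, so $E(\rho)\ge c_0D^2/4$. This proves (a). It also proves (b) when $D\ge\rho^{3/2}$.

*Step 3: a function value at $y$.* Take $q=L_0\lambda$ and $|b|=c_0$. Then $\widetilde G(y)=G(y)$. If the method evaluates the function at $y$, or if $y=x$, it follows that

$$E(\rho)\ge c_0D\sigma/4\ge c\rho^3.$$

*Step 4: a Jacobian at $y$.* It remains to treat the case in which $y\neq x$, $D<\rho^{3/2}$, and (13) fails for some $j$. Write $m=m_j$, $\tau=\tau_j$ and $y=(a,a')$.

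The angle between $\Lambda$ and the $X$-axis has sine $D/\sigma$. In the plane, $\Lambda$ is therefore the zero set of

$$L=T-\kappa\lambda,\qquad c_0\rho/4\le|\kappa|=O(\rho^{1/2}).\tag{16}$$

Put $\lambda_0=\lambda(y)=\sigma-a$. Then $\lambda_0\ne0$ and $a'=\kappa\lambda_0\neq0$. The failure of (13) gives

$$\theta\rho-\rho^2\le|a-\tau\sigma|+|a'|\le(1+|\kappa|)|a-\tau\sigma|+|\kappa|\sigma.$$

Hence $|a-\tau\sigma|\ge\theta\rho/2$ for small $\rho$. The number $N=m\lambda_0-2a=(m+2)(\tau\sigma-a)$ thus satisfies

$$\rho+|a|+|\lambda_0|=O(|N|).\tag{17}$$

We next construct a polynomial $H_0(X,T)$ with coefficients $O(|\kappa|/\rho)$. It vanishes to order at least $m$ at the origin and at least two at $x$, and it satisfies

$$\nabla H_0(y)=\lambda_0\,\omega^{m-1}\nabla L,\tag{18}$$

where $\omega=a$ if $|a|\ge|a'|$, and $\omega=a'$ otherwise. Note that $\nabla L=(\kappa,1)$.

(i) If $m=1$, or if $|a|\ge\max(|a'|,\rho)$, take

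$$H_0=X^{m-1}T\lambda+\beta X^m\lambda^2,\qquad \beta=\frac\kappa N\Big(2-\frac{(m-1)\lambda_0}{a}\Big).$$

The term containing $1/a$ is omitted when $m=1$. The gradient at $y$ is

$$a^{m-1}\lambda_0\Big(\frac{\kappa(m-1)\lambda_0}{a}-\kappa+\beta N,\ 1\Big)=a^{m-1}\lambda_0(\kappa,1).$$

For $m\geq2$ we have $|\lambda_0/a|\le3$. Thus (17) gives $\beta=O(|\kappa|/\rho)$ for every $m$.

(ii) If $m\ge2$ and $|a'|\le|a|<\rho$, take

$$H_0=(1-2\beta)X^{m-1}T\lambda+\frac{\beta a}{\kappa}X^{m-2}T^2,\qquad \beta=1-\frac{\lambda_0}N.$$

At $y$, the $T$-derivative is $a^{m-1}\lambda_0$, and the $X$-derivative is

$$a^{m-2}\kappa\lambda_0\big[(m-1)\lambda_0-a-\beta N\big]=a^{m-1}\kappa\lambda_0.$$

By (16) and (17), both $\beta$ and $a/\kappa$ are bounded.

(iii) If $m\ge2$ and $|a|<|a'|$, take

$$H_0=T^m\Big(\frac{m+1}m\lambda_0-\lambda\Big).$$

Its coefficients are bounded, and its gradient at $y$ is $(a')^{m-1}(a',\lambda_0)=(a')^{m-1}\lambda_0(\kappa,1)$.

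Since $|\kappa|/\rho\ge c_0/4$, the required coefficient bound holds in all three cases.

Now choose $b$ of length $c_1\rho/|\kappa|$, with $c_1>0$ a small constant, that satisfies the $d-1$ linear conditions $G_i'(y)b=0$ for $i\ne j$. In (14), take $q=L\lambda$, $H_i=0$ for $i\ne j$, and

$$H_j=\mu H_0,\qquad \mu=\frac{G_j'(y)b}{\omega^{m-1}\,(1-\lambda_0\nabla L\cdot b)}.$$

We have $\Psi(y)=y$ and $\Psi'(y)=I-\lambda_0\,b\,(\nabla L)^{\mathsf T}$. The rows $i\neq j$ of the Jacobian at $y$ are unchanged by the choice of $b$. By (18), row $j$ changes by

$$\lambda_0\big[\mu\omega^{m-1}(1-\lambda_0\nabla L\cdot b)-G_j'(y)b\big](\nabla L)^{\mathsf T}=0.$$

Thus $\widetilde G'(y)=G'(y)$.

Since $G_j$ vanishes to order at least $m$ at $x_G$ and $|y-x_G|\le2|\omega|$, we have $|G_j'(y)|=O(|\omega|^{m-1})$. Hence $\mu=O(|b|)$. Both $|b|$ and the coefficients of $H$ are then $O(c_1)$, so the perturbation is admissible for small $c_1$. Finally, $|q(x_G)|=|\kappa|\sigma^2$, and (15) gives

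$$E(\rho)\ge\tfrac14|b|\,|\kappa|\sigma^2\ge c_1\rho^3/16.\qquad∎$$

**Corollary 2.** *In the setting of Theorem 3, with $\varepsilon$ small, the largest worst-case order of a three-evaluation method is four if all the $m_j$ are equal, and three otherwise. If $E(\rho)=o(\rho^3)$, then the $m_j$ have a common value $m$, and for small $\rho$ the third evaluation is the Jacobian at*

$$y=x-\frac{2m}{m+2}F'(x)^{-1}F(x)+o(\rho).$$

**Proof.** If $E(\rho)=o(\rho^3)$, then for each $\theta>0$ condition (13) holds for all small $\rho$. This forces the $\tau_j$, and hence the $m_j$, to coincide. Euler's identity gives $F'(x)^{-1}F(x)=(x-x^*)/m+O(\rho^2)$, which yields the formula for $y$. Theorem 3(a) excludes orders above four. Cases 2 and 3 attain the two bounds. ∎

## 5. Numerical Results

The following examples can be checked by hand. Table 1 is obtained from the exact formulas in Example 2.

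**Example 1. Sharpness of the order.** Let $d=1$ and $F(x)=x^m+x^{m+2n-1}$. Suppose that $z_i=O(x^{2n})$ for $1\le i<k$. By (7),

$$F(\gamma_k(t))=(tx)^m+m(tx)^{m-1}(\gamma_k(t)-tx)+(tx)^{m+2n-1}+O(x^{m+4n-2}),$$

where the remainder is a polynomial in $t$ with coefficients of the stated size. The first two terms are annihilated by $\mathcal E_k$. Thus (9) gives $z_k=O(x^{2n})$ for every $k\geq1$, and

$$z_n=-\frac{\mathcal E_n(t^{m+2n-1})}{m\,c_n}\,x^{2n}+O(x^{2n+1}).$$

The functional $\mathcal E_n$ vanishes on $t^{m-1}(t-1)^2\pi(t)^2$. By (5), it follows that $\mathcal E_n(t^{m+2n-1})=-\pi(0)^2\mathcal E_n(t^{m-1})$. Also $\mathcal E_n(t^{m-1})=\mathcal E_n(t^{m-1}\ell_n)=c_n$. Consequently,

$$z_n=\frac{(t_1\cdots t_{n-1})^2}{m}\,x^{2n}+O(x^{2n+1}).$$

The exponent in Theorem 1 is therefore exact. For $n=2$ the constant is $m/(m+2)^2$, which agrees with the error equation in [5].

**Example 2. A vanishing Jacobian.** Let $F(\xi,\eta)=(\xi^2+\eta^3+\eta^5,\ \eta^2)$. Then $M=2I$ and $\det P'=4\xi\eta$. Methods (4) and (12) give, respectively,

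$$\Big(\frac{\eta^3+3\eta^5}{2\xi},\,0\Big)\qquad\text{and}\qquad\Big(\frac{\xi\eta^5}{8(\xi^2+\eta^3+3\eta^5)},\,0\Big).$$

**Table 1.** Errors after one step from $(s,s)$.

| $s$ | Method (4) | Method (12) |
|---|---|---|
| $10^{-1}$ | $5.15\times10^{-3}$ | $1.13\times10^{-5}$ |
| $10^{-2}$ | $5.00\times10^{-5}$ | $1.24\times10^{-9}$ |
| $10^{-3}$ | $5.00\times10^{-7}$ | $1.25\times10^{-13}$ |

Both outputs lie on the line $\eta=0$, where $F'$ is singular, so neither undamped method can take a second step. Iteration (11) avoids this failure.

**Example 3. Unequal orders.** Let $F(\xi,\eta)=(\xi+\eta^2+\eta^3+\eta^4,\ \eta^2)$, so that $M=\operatorname{diag}(1,2)$. Method (4) gives $(\eta^2+2\eta^3+3\eta^4,\,0)$, while method (12) gives $(\eta^4/9,\,0)$.

**Example 4. A degenerate minimum.** Let $F$ be the gradient of a real analytic function $\frac14|x|^4+O(|x|^5)$ on $\mathbb R^d$. Then $M=3I$, and $P'(v)=I+2vv^{\mathsf T}$ is invertible for every real unit vector. By Theorem 2(a), the undamped scheme converges with order at least $2n$ from every nearby point.

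**Remark 1.** Scheme (12) does not contradict Corollary 2. For unequal orders, it evaluates different rows of the second Jacobian at different points. This raises the attainable order from three to four without changing the number of scalar evaluations.

**Remark 2.** Independence of the leading forms is a real restriction. It fails, for example, at a singular zero where every equation has a nonzero linear part. Our results apply to such a system only if its equations can first be recombined so that the leading forms become independent.

## 6. Concluding Remarks

The step $2m/(m+2)$ in the optimal methods for multiple zeros comes from a Radau rule. This rule applies along any curve through the zero, and so it is insensitive to the number of unknowns. For analytic systems with equal, known vanishing orders, the scalar families of [2,4,5] consequently keep order four along regular directions. The same argument gives order $2n$ for arbitrary known orders. For real systems in two or more unknowns, no three-evaluation method has a higher worst-case order than four, and every such method of order above three uses this step asymptotically.

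## References

1. Jarratt, P. Some fourth order multipoint iterative methods for solving equations. *Math. Comp.* **1966**, 20, 434–437.
2. Li, S.; Liao, X.; Cheng, L. A new fourth-order iterative method for finding multiple roots of nonlinear equations. *Appl. Math. Comput.* **2009**, 215, 1288–1292.
3. Sharma, J.R.; Sharma, R. Modified Jarratt method for computing multiple roots. *Appl. Math. Comput.* **2010**, 217, 878–881.
4. Zhou, X.; Chen, X.; Song, Y. Constructing higher-order methods for obtaining the multiple roots of nonlinear equations. *J. Comput. Appl. Math.* **2011**, 235, 4199–4206.
5. Behl, R.; et al. A new optimal family of Schröder's method for multiple zeros. *Mathematics* **2019**, 7, 1076.
6. Liu, B.; Zhou, X. A new family of fourth-order methods for multiple roots of nonlinear equations. *Nonlinear Anal. Model. Control* **2013**, 18, 143–152.
7. Kravanja, P.; Haegemans, A. A modification of Newton's method for analytic mappings having multiple zeros. *Computing* **1999**, 62, 129–145.
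8. Hueso, J.L.; Martínez, E.; Torregrosa, J.R. Modified Newton's method for systems of nonlinear equations with singular Jacobian. *J. Comput. Appl. Math.* **2009**, 224, 77–83.
9. Decker, D.W.; Kelley, C.T. Convergence acceleration for Newton's method at singular points. *SIAM J. Numer. Anal.* **1982**, 19, 219–229.
10. Kelley, C.T.; Suresh, R. A new acceleration method for Newton's method at singular points. *SIAM J. Numer. Anal.* **1983**, 20, 1001–1009.
11. Karapetyants, M.; Kolmogorov, V.; Zapata, J. A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329, 2026.
12. Neta, B.; Victory, H.D. A higher order method for determining nonisolated solutions of a system of nonlinear equations. *Computing* **1984**, 32, 163–166.
13. Leykin, A.; Verschelde, J.; Zhao, A. Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.* **2006**, 359, 111–122.
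14. Brent, R.P. A class of optimal-order zero-finding methods using derivative evaluations. In *Analytic Computational Complexity*; Academic Press: New York, 1976; pp. 59–73.
15. Frontini, M.; Sormani, E. Third-order methods from quadrature formulae for solving systems of nonlinear equations. *Appl. Math. Comput.* **2004**, 149, 771–782.
16. Griewank, A. Starlike domains of convergence for Newton's method at singularities. *Numer. Math.* **1980**, 35, 95–111.
17. Woźniakowski, H. Generalized information and maximal order of iteration for operator equations. *SIAM J. Numer. Anal.* **1975**, 12, 121–135.
18. Colbrook, M.J. Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660, 2026.
19. Castro Marín, R.A. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801, 2026.
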